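# Chemotactic aggregation can attain the social optimum through a single locally modulated cue

Claude

*Autonomous unpublished manuscript*

## Abstract

Cells that follow a self-generated cue form aggregates without central control. Kato and Kobayashi modeled this process as a stationary mean field game, found numerically that the resulting patterns are often inefficient, and asked how close decentralized cells can come to the population-level optimum. We prove that they can come arbitrarily close, on every finite connected graph and for every smooth local reward, using one cue, no memory, and the same local observations. The key is a cue-modulation term that compares the observed density with the density that the cue would sustain. With this term, the coupled dynamics dissipate an explicit energy at every rate of reward-driven modulation, without monotonicity or weak-coupling assumptions. Selfish cells then converge to exact Nash equilibria. Cooperative cells can reach, from almost every initial state, a welfare within an explicit margin of the global optimum. In a large finite population, the randomness of movement removes this margin: long-run welfare, including the cost of control, comes arbitrarily close to that of a central planner.

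## I. Introduction

Chemotactic cells organize into spatial patterns by following chemicals that they themselves produce and degrade. Normative models interpret such a cue as a shared estimate of the value of each location [1,2]. Kato and Kobayashi [3] extended this view to aggregation, where the value of a location depends on its population. Their simulations produced many Nash equilibria, often fragmented and well below the best pattern found by centralized search. They interpreted this gap as a limit on collective optimization by decentralized cells. Whether the gap is forced by local information or belongs to a particular modulation rule remained open.

For agents who choose directly among alternatives, marginal-benefit incentives combined with logit noise select the social optimum [4–6]. Agents with internal states can achieve the same from their own payoffs [7]. Chemotactic populations present two further difficulties.

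First, welfare includes the cost of the movement policy that holds a pattern in place. This cost is a nonlocal function of the density. Cells must discover it through a cue that lags behind their movement, and even convergence of this feedback is not assured. The guarantee in Ref. [3] is conditional on the dynamics becoming nearly stationary. Convergence results for related learning dynamics use contraction [8], monotonicity with further restrictions [9,10], or repeated solution of a complete control problem [11]. Höfer [12] recently treated nonmonotone potential games on the torus, but for forward–backward equilibria, in which agents foresee the future density.

Second, welfare is nonconcave under incentives to aggregate, so convergence does not imply efficiency. Noise can help, but the joint process of cells and cue is not reversible. The Gibbs formulas behind Refs. [4–6] are therefore unavailable, and the tree-formula estimates for nearly reversible dynamics [13] deteriorate with the number of configurations.

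We address both difficulties with one additional term in the cue update. It gives the dynamics an energy that decreases for arbitrary local rewards (Theorem 1). It also permits a noise-free welfare guarantee from almost every initial state (Theorem 2). Finally, it makes a finite population select the global minimizers of a free energy to any prescribed accuracy (Theorem 3). For cooperative cells these minimizers are the social optima, which answers the question of Ref. [3] (Corollary 1). All proofs are given in the Supplement.

## II. Model

### A. Spatial patterning and population-level efficiency

We use the game of Ref. [3]. Agents occupy a connected graph with vertex set $\mathcal S$ and $n\ge2$ vertices. Let $\mathcal P$ be the set of strictly positive probability densities on $\mathcal S$. The intrinsic policy $p(s'|s)$ is positive exactly when $s'$ equals or neighbors $s$. The reward at $s$ is $r_s(\mu(s))$, where the index $s$ includes any exogenous signal. The discount factor is $\gamma\in(0,1)$ and the inverse control weight is $\beta>0$.

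**Assumption 1.** *Each $r_s$ belongs to $C^2[0,1]$. The policy $p$ satisfies $p(s|s)\ge1/2$ and is reversible: $R(s,s'):=\rho(s)p(s'|s)$ is symmetric for some positive weights $\rho$.*

This assumption holds throughout. It covers the experiments of Ref. [3], where $\rho\equiv1$.

The welfare per step of a density $\mu$ and a policy $\pi$ is

$$
W(\mu,\pi)=\sum_s\mu(s)\Big[r_s(\mu(s))-\beta^{-1}D_{\rm KL}\big(\pi(\cdot|s)\,\|\,p(\cdot|s)\big)\Big].
$$

When $\mu\pi=\mu$, this is $1-\gamma$ times the population-level objective of Ref. [3]. The social optimum is $W^*=\sup\{W(\mu,\pi):\mu\pi=\mu\}$, taken over all densities and policies. We write $h_s(x)=x\,r_s(x)$ for the total benefit produced at $s$.

We measure the cue $Z$ through $u=\gamma Z$ and retain the chemotactic policy of Ref. [3]:

$$
\pi_u(s'|s)=p(s'|s)\,e^{u(s')-\ell_u(s)},\qquad \ell_u(s)=\log\sum_{s'}p(s'|s)e^{u(s')}.
$$

The best response to $\mu$ is $\pi_{\gamma Z}$, where $Z$ is the unique solution of the Bellman equation $Z=\beta r(\mu)+\ell_{\gamma Z}$. A Nash equilibrium is a density that is stationary under its best response.

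### B. Coupled dynamics with density tracking

The policy $\pi_u$ is reversible with respect to the weights

$$
\nu_u(s)=\rho(s)\,e^{u(s)+\ell_u(s)}.
$$

Thus a cell can compute from nearby cue levels the relative density that the cue would sustain at its own vertex. We let agents move at the rings of independent unit-rate clocks and consider

$$
\dot\mu=\mu\pi_u-\mu, \tag{1a}
$$

$$
\dot u(s)=\alpha\Big[b_s(\mu(s))+\ell_u(s)-\frac{u(s)}{\lambda}\Big]+\kappa\log\frac{\mu(s)}{\nu_u(s)}. \tag{1b}
$$

Here $\alpha>0$ is the rate of reward-driven modulation, $\kappa\ge1+\alpha$ is the tracking rate, $\lambda\in(0,1]$, and the *drives* $b_s$ belong to $C^1[0,1]$. Two choices are basic:

- **Selfish cells:** $\lambda=\gamma$ and $b_s=\beta r_s$. The bracket is then the modulation rule $\Delta Z$ of Ref. [3].
- **Cooperative cells:** $\lambda=1$ and $b_s=\beta h_s'$, the marginal benefit.

The last term in Eq. (1b) is a continuous-time symmetric matrix-scaling iteration [14]. Equation (1b) uses only the density at $s$ and the cue at $s$ and its neighbors, and the cells at $s$ share the modulation equally. They could cancel cue diffusion using the same observations, so we omit diffusion. Adding a constant to all drives shifts $u$ uniformly, which allows the cue to be kept positive.

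### C. Free energy of a pattern

For each $\mu\in\mathcal P$ there is a unique cue $U(\mu)$ with $\nu_{U(\mu)}=\mu$. Its policy is the cheapest way to keep $\mu$ stationary (Proposition 1). The cost is the Donsker–Varadhan functional [15],

$$
I(\mu)=\sup_u\langle\mu,u-\ell_u\rangle .
$$

Consequently $W^*=\sup_{\mathcal P}\mathcal W$, where $\mathcal W(\mu)=\sum_sh_s(\mu(s))-I(\mu)/\beta$. Define

$$
\mathcal F(\mu)=\frac{1+\lambda}{2\lambda}I(\mu)+\frac{1-\lambda}{2\lambda}\sum_s\mu(s)\Big(\log\frac{\mu(s)}{\rho(s)}-1\Big)-\sum_s\int_0^{\mu(s)}b_s(x)\,dx .
$$

For selfish cells, the critical points of $\mathcal F$ on $\mathcal P$ are exactly the Nash equilibria. A counterpart on the torus, with Fisher information in place of $I$, appears in Ref. [12]. For cooperative cells, $\mathcal F=-\beta\mathcal W$.

We call the drives *nondegenerate* if the Hessian of $\mathcal F$ on $\mathcal P$ is nonsingular at every critical point. For any drives, adding constant offsets $\xi_s$ achieves this for almost every $\xi\in\mathbb R^n$ (Supplement A.b).

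## III. Convergence and efficiency

### A. Density tracking gives convergence at every modulation rate

The excess cost $K(\mu,u)=I(\mu)-\langle\mu,u-\ell_u\rangle\ge0$ vanishes exactly when the population is at rest. It plays the role of the kinetic energy in heavy-ball dynamics [16].

**Theorem 1 (Global convergence).** *Let $\alpha>0$ and $\kappa\ge1+\alpha$.*

*(a) Every solution of Eq. (1) starting in $\mathcal P\times\mathbb R^n$ remains in a compact subset. The energy $E=K+\alpha\mathcal F$ is nonincreasing, and the solution approaches the set of rest points. Each rest point has a density $\mu$ that is critical for $\mathcal F$ and has policy $\pi_{U(\mu)}$. For selfish cells, it is an exact Nash equilibrium.*

*(b) For nondegenerate drives, every solution converges to one rest point. A rest point is asymptotically stable if and only if its density locally minimizes $\mathcal F$. Almost every solution converges to such a point.*

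The condition on the rates involves neither the reward nor the graph. For nondegenerate drives, changing the rates may move basins of attraction, but it cannot change which patterns are stable.

### B. Cooperative cells approach the optimum without noise

Local maxima of welfare can be poor. Cells can avoid poor ones by responding to the least concave majorant $\hat h_s$ of $h_s$ on $[0,1]$. Set

$$
\Gamma=\max_{s,x}\big[\hat h_s(x)-h_s(x)\big],\qquad \Gamma_p=\beta^{-1}\max_s\log\frac1{p(s|s)} .
$$

**Theorem 2 (Welfare from almost every initial state).** *For every $\delta>0$ there are drives, with $\lambda=1$, such that for all $\alpha>0$, all $\kappa\ge1+\alpha$, and almost every initial state,*

$$
\lim_{t\to\infty}W(\mu_t,\pi_{u_t})\ \ge\ W^*-\Gamma-\Gamma_p-\delta .
$$

*Apart from an arbitrarily small generic offset, $b_s$ depends only on $r_s$, $\beta$, $\delta$, $n$, and a common bound on the slopes $|h_s'|$.*

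The loss consists of the nonconcavity of a single site, as in Shapley–Folkman estimates [17], and the cost of staying still. It does not accumulate over sites.

Consider the 46-vertex tree of Ref. [3], with $\beta=1$, $p(s|s)\ge0.85$, and $r_s(x)=Ay^2/(1+y^{10})$ for $y=x/0.072$. Here $\Gamma\le\max h_s<0.0391A$ and $\Gamma_p<0.163$. Holding the population still on 16 vertices shows that $W^*\ge0.606A-0.163$. Theorem 2 therefore guarantees more than **85%** of the true optimum at $A=4$ and more than **90%** at $A=10$. For comparison, the fast-modulation simulations of Ref. [3] exceed 60% in some trials at moderate $A$ and do not improve at larger $A$.

### C. Finite populations attain the optimum

Now let $N$ agents move by $\pi_u$ at independent unit-rate clocks, while the cue follows Eq. (1b) with their empirical density. No other noise is added.

To keep the logarithm finite, we suppress any move that would leave a density below a fixed floor $\epsilon$. We take $0<\epsilon<c_*/3$, with $c_*$ from Proposition 2, so the floor lies below every equilibrium density. The empirical density then lives in

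$$
X_N=\{\mu\in\mathcal P:\ N\mu\in\mathbb Z^n,\ \min_s\mu(s)\ge\epsilon\}.
$$

Write $\theta=\alpha/\kappa$.

**Theorem 3 (Selection by the free energy).** *Suppose the drives are nondegenerate, and let $\delta>0$. Choose $\theta$ sufficiently small, then $\kappa$ sufficiently large, and then $N$ sufficiently large. The density marginal $\Pi$ of every stationary law satisfies*

$$
\Big|\frac{1}{\theta N}\log\Pi(\mu)+\mathcal F(\mu)-\min\mathcal F\Big|\le\delta\qquad\text{for all }\mu\in X_N .
$$

The rates $\alpha$ and $\kappa$ stay fixed as $N\to\infty$. For selfish cells, the theorem identifies the Nash equilibria that prevail in the long run. For cooperative cells, it gives our main conclusion.

**Corollary 1 (Attainment of the social optimum).** *For every graph and reward satisfying Assumption 1 and every $\delta>0$, give cooperative cells sufficiently small generic offsets. There are $\epsilon$, $\alpha$, and $\kappa$ such that, for all sufficiently large $N$ and every initial state in $X_N\times\mathbb R^n$,*

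$$
\liminf_{T\to\infty}\frac1T\int_0^T\mathbb E\,W(\mu_t,\pi_t)\,dt\ \ge\ W^*-\delta ,
$$

*where $\pi_t$ is the policy that the agents actually follow.*

## IV. Summary and Discussion

Memoryless cells with one cue can match a central planner to any prescribed accuracy. Local information therefore places no limit on long-run efficiency in the spatial patterning game.

### A. Role of incentives and timescales

Selfish and cooperative cells share the same observations and selection mechanism. They differ in their free energy: selfish cells accumulate $\int_0^x r_s$, whereas welfare counts $x\,r_s(x)$, and discounting adds entropy and reweights the control cost. The selfish inefficiency that survives Theorem 3 is thus a consequence of these incentives.

The theorem also identifies a function for weak reward-driven modulation. When it is small relative to tracking, the population is close to detailed balance at inverse temperature $\theta N$ and can select the global minimum.

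### B. Scope of the results

Equation (1) differs from the update of Ref. [3]: it runs in continuous time, includes tracking, and has no density prefactor or net diffusion. We make no convergence claim for the original update.

The parameter thresholds in Theorem 3 depend on the graph and the drives, and selection may take a time exponential in $N$. How much of the margin in Theorem 2 can be removed on short timescales remains open.

## Supplement A: Free energy and convergence

We write $\operatorname{osc}v=\max v-\min v$ and $e_s$ for the coordinate vectors. Positive constants $c,C$ may change from line to line.

### a. Cost of maintaining a density

**Proposition 1 (Variational structure).**

*(i) The map $u\mapsto\nu_u$ is a smooth diffeomorphism of $\mathbb R^n$ onto $(0,\infty)^n$. Its inverse satisfies $U(e^a\mu)=U(\mu)+(a/2)\mathbf 1$ for real $a$.*

*(ii) For $\mu\in\mathcal P$, the least value of $\sum_s\mu(s)D_{\rm KL}(\pi(\cdot|s)\|p(\cdot|s))$ subject to $\mu\pi=\mu$ is $I(\mu)$, attained by $\pi_{U(\mu)}$. Moreover, $I$ is convex, $0\le I\le\beta\Gamma_p$, and $W^*=\sup_{\mathcal P}\mathcal W$.*

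*(iii) With $U=U(\mu)$,*

$$
\nabla I=U-\ell_U,\qquad \nabla^2I\preceq\operatorname{diag}(1/\mu),\qquad g:=\nabla\mathcal F=U/\lambda-\ell_U-b(\mu). \tag{S1}
$$

*(iv) For selfish cells, the Nash equilibria are exactly the critical points of $\mathcal F$ on $\mathcal P$, with policy $\pi_{U(\mu)}$.*

*Proof.* Put

$$
Q_u(s,s')=R(s,s')e^{u(s)+u(s')}=\nu_u(s)\pi_u(s'|s),\qquad \Theta(u)=\tfrac12\sum_{s,s'}Q_u(s,s').
$$

The matrix $R$ is symmetric and diagonally dominant, so $R$ and $Q_u$ are positive semidefinite. We have $\nabla\Theta=\nu_u$ and $\nabla^2\Theta=\operatorname{diag}(\nu_u)+Q_u\succ0$. Since $R(s,s)>0$, the function $\Theta(u)-\langle\mu,u\rangle$ is coercive for positive $\mu$. This proves (i), the scaling being immediate. Symmetry of $Q_U$ gives $\mu\pi_U=\mu$.

The function $u\mapsto\langle\mu,u-\ell_u\rangle$ is concave with gradient $\mu-\mu\pi_u$, so $U$ maximizes it. For any policy $\pi$ of finite cost and any $u$,

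$$
D_{\rm KL}(\pi(\cdot|s)\|p(\cdot|s))=D_{\rm KL}(\pi(\cdot|s)\|\pi_u(\cdot|s))+(\pi u)(s)-\ell_u(s).
$$

Averaging against a stationary density shows that the cost is at least $I(\mu)$, even when $\mu$ has zeros. For $\mu\in\mathcal P$, equality holds at $\pi=\pi_U$. Taking $u=0$ gives $I\ge0$, and staying still gives $I\le\beta\Gamma_p$. As a supremum of linear functions, $I$ is convex. Hence, as a boundary density is approached along a segment from $\mathcal P$, the upper limit of $I$ is at most its boundary value. Boundary densities therefore do not increase the supremum of $\mathcal W$. This proves (ii).

The envelope theorem and $U+\ell_U=\log(\mu/\rho)$ give $\nabla I=U-\ell_U=2U-\log(\mu/\rho)$ and the formula for $g$. Also,

$$
\nabla^2I=2(\nabla^2\Theta)^{-1}-\operatorname{diag}(1/\mu)\preceq\operatorname{diag}(1/\mu).
$$

For (iv), if $g=a\mathbf1$, then $Z=U/\gamma-a\mathbf1/(1-\gamma)$ solves the Bellman equation, so $\pi_U$ is the best response. Conversely, the best response $\pi_{\gamma Z}$ is irreducible. An equilibrium density is thus proportional to $\nu_{\gamma Z}$. By (i), $\gamma Z-U$ is constant, and the Bellman equation makes $g$ constant. ∎

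### b. Repulsion from the boundary

**Proposition 2 (A descending edge).** *There is $c_*>0$ such that every $\mu\in\mathcal P$ with $\min\mu<c_*$ has neighboring vertices $s,s'$ with $\mu(s)\ge c_*$ and $g(s)-g(s')\ge1$.*

*Proof.* Write $\pi=\pi_{U(\mu)}$. By (S1), $\partial_sI=\log[\pi(s|s)/p(s|s)]\le\log2$. Also $\langle\mu,\nabla I\rangle=I\ge0$. At a most populated vertex $s_0$, we therefore have $\partial_{s_0}I\ge-n\log2$. Since $\mu(s_0)\ge1/n$, this gives $g(s_0)\ge-C_0$ with $C_0$ independent of $\mu$.

The entropy and drive contributions to $g$ are bounded above. Thus $g(s)\ge-C_0-n$ implies $\pi(s|s)\ge c$. If this holds at two neighbors $s,s'$, reversibility gives

$$
\frac{\mu(s')}{\mu(s)}=\frac{\pi(s'|s)}{\pi(s|s')}\ge\pi(s'|s)\pi(s|s')
=\frac{p(s'|s)p(s|s')}{p(s|s)p(s'|s')}\,\pi(s|s)\pi(s'|s')\ge c_1
$$

for a constant $c_1\in(0,1)$.

Set $c_*=c_1^n/n$ and suppose there is no edge as in the statement. Induction along a simple path $s_0,s_1,\ldots$ gives $g(s_j)\ge-C_0-j$ and $\mu(s_j)\ge c_1^j/n$. Hence $\min\mu\ge c_*$. ∎

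All critical points consequently lie in the compact set $\{\min\mu\ge c_*\}$. So do the minimizers of $\mathcal F$ on $\mathcal P_\epsilon=\{\mu\in\mathcal P:\min\mu\ge\epsilon\}$ for every $\epsilon<c_*$, since moving mass along a descending edge lowers $\mathcal F$. In particular, $\mathcal F$ attains its infimum over $\mathcal P$ there.

Offsets replace $g$ by $g-\xi$. The map $\mu\mapsto g(\mu)\bmod\mathbf1$ is $C^1$ between spaces of equal dimension. By Sard's theorem, almost every $\xi$ gives nondegenerate drives. By compactness, there are then finitely many critical points.

### c. Proof of Theorem 1

*Step 1: Compactness.* Constants in this step may depend on the solution. With $\kappa'=\kappa+\alpha/\lambda$, Eq. (1b) reads

$$
\dot u(s)=\kappa\log\mu(s)-\kappa'u(s)-(\kappa-\alpha)\ell_u(s)+O(1).
$$

Since $\mu\le1$ and $\ell_u\ge u-\log2$, the cue is bounded above, and so is $\ell_u$.

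Fix $1<k<\kappa'/\kappa$ and put $x_s=-\log\mu(s)$ and $y_s=-ku(s)$. For each neighbor $s'$ of $s$,

$$
\dot y_s\le k\kappa x_s-\kappa'y_s+C,\qquad \dot x_s\le1-c\exp(x_s-y_s/k-x_{s'}).
$$

Let $m_s=\max(x_s,y_s)\ge0$. At almost every time, each vertex satisfies one of two alternatives:

- $\dot m_s\le C-(\kappa'-k\kappa)m_s$;
- $m_s=x_s$ and $\dot m_s\le1-c\exp[(1-1/k)m_s-m_{s'}]$ for every neighbor $s'$.

In particular, $\dot m_s\le C$.

Suppose $\sum_s\dot m_s\ge-1$. Then every $\dot m_s$ is bounded below. Each vertex therefore has either $m_s\le C$, or $m_s=x_s\le C(1+m_{s'})$ for all neighbors $s'$. A most populated vertex has $x_s\le\log n$, so its $m_s$ is bounded in either case. Connectivity then bounds every $m_s$.

Thus $\sum_sm_s$ decreases whenever it exceeds a fixed constant. The solution exists for all time and stays in a compact subset of $\mathcal P\times\mathbb R^n$.

*Step 2: Dissipation.* Put

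$$
d=u-U(\mu),\qquad w=\log(\mu/\nu_u)=-d-(\ell_u-\ell_U).
$$

By (S1),

$$
\nabla_uK=\dot\mu,\qquad \nabla_\mu K=-2d-w,
$$

$$
\dot u=-\alpha g-\alpha(1+1/\lambda)d+(\kappa-\alpha)w. \tag{S2}
$$

The terms containing $g$ cancel in $\dot E$, leaving

$$
\dot E=-(2+\alpha+\alpha/\lambda)\langle\dot\mu,d\rangle+(\kappa-\alpha-1)\langle\dot\mu,w\rangle .
$$

Since $\dot\mu=\mu\pi_{U+d}-\mu\pi_U$,

$$
\langle\dot\mu,d\rangle=\int_0^1\sum_s\mu(s)\operatorname{Var}_{\pi_{U+\tau d}(\cdot|s)}(d)\,d\tau .
$$

On compact sets, connectivity bounds this below by $c(\operatorname{osc}d)^2$. Symmetry of $Q_u$ gives

$$
\langle\dot\mu,w\rangle=-\tfrac12\sum_{s,s'}Q_u(s,s')\big(e^{w(s)}-e^{w(s')}\big)\big(w(s)-w(s')\big)\le0 .
$$

Hence, on compact sets,

$$
\dot E\le-c(\operatorname{osc}d)^2. \tag{S3}
$$

*Step 3: Limit points.* The limit set of a solution is compact and invariant, and $E$ is constant on it. Along an orbit in this set, (S3) gives $d=a(t)\mathbf1$. Then $\dot\mu=0$ and $w=-2a\mathbf1$. Equation (S2) becomes

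$$
\dot a\,\mathbf1=-\alpha g-(2\kappa+\alpha/\lambda-\alpha)\,a\,\mathbf1 .
$$

So $g$ is a constant vector. The only solution $a(t)$ bounded on all of $\mathbb R$ is constant.

The limit set therefore consists of rest points, and each critical density determines exactly one rest point. Together with Proposition 1(iv), this proves (a). For nondegenerate drives, the connected limit set is a single point.

*Step 4: Stability.* Adding $a\mathbf1$ to $u$ leaves $\dot\mu$ and $E$ unchanged and changes $\dot u$ by $-(2\kappa+\alpha/\lambda-\alpha)a\mathbf1$. This direction is stable, so we may work in the quotient coordinates $(\mu,\bar d)$, where $\bar d=d\bmod\mathbf1$.

At a rest point, the quadratic part $E_2$ of $E$ is the sum of $\frac\alpha2\nabla^2\mathcal F$ in $\delta\mu$ and a positive definite form in $\bar d$. Expanding (S3) gives $\dot E_2\le-c|\bar d|^2$ for the linearized flow.

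A periodic or constant linearized solution must therefore have $\bar d\equiv0$. Equation (S2) and nondegeneracy then force $\delta\mu=0$. The rest point is thus hyperbolic.

Because $E_2$ is nonincreasing, it is nonnegative on the stable subspace and nonpositive on the unstable subspace. The unstable subspace is therefore trivial exactly when $\nabla^2\mathcal F$ is positive definite on the tangent space of $\mathcal P$. By the stable manifold theorem, each of the finitely many other rest points attracts a set of measure zero. ∎

## Supplement B: Welfare without noise

*Proof of Theorem 2.* Let $L\ge1$ bound all $|h_s'|$, and put $\sigma=\delta/(3n+3)$. The majorant $\hat h_s$ is $L$-Lipschitz, agrees with $h_s$ at $0$ and $1$, and is affine on each interval where $\hat h_s>h_s$. The compact set

$$
Y_s=\{x:\hat h_s(x)-h_s(x)\ge\sigma\}
$$

therefore lies in $[\sigma/(2L),1)$, and $\hat h_s$ is locally affine near it.

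Extend $\hat h_s$ affinely beyond $[0,1]$ and mollify at a small scale. This gives a smooth concave function $\tilde h_s$ with $|\tilde h_s-\hat h_s|\le\sigma$ and $\tilde h_s''=0$ on $Y_s$. Define

$$
b_s(x)=M\big[\tilde h_s'(x)+\sigma x+\xi_s\big],\qquad M>\max(\beta,\,2L/\sigma^2),
$$

with offsets $|\xi_s|\le\sigma$ that make the drives nondegenerate. By Theorem 1, almost every solution converges to a local minimizer $\mu$ of $\mathcal F$, and its welfare converges to $\mathcal W(\mu)$.

Suppose $\mu(s)\in Y_s$ and $\mu(s')\in Y_{s'}$ for two distinct vertices. By (S1), the second derivative of $\mathcal F$ along $e_s-e_{s'}$ is at most

$$
\frac1{\mu(s)}+\frac1{\mu(s')}-2M\sigma\le\frac{4L}{\sigma}-2M\sigma<0,
$$

which is impossible. At most one vertex thus has $\mu(s)\in Y_s$, and

$$
\sum_s\hat h_s(\mu(s))\le\sum_sh_s(\mu(s))+\Gamma+n\sigma .
$$

The function $\mathcal C(\mu')=\sum_s\tilde h_s(\mu'(s))-I(\mu')/M$ is concave. At the critical point $\mu$, its gradient is a constant vector minus $\sigma\mu+\xi$, so its oscillation is at most $3\sigma$. Hence $\mathcal C(\mu')\le\mathcal C(\mu)+3\sigma$ for every $\mu'\in\mathcal P$. Using $M\ge\beta$ and $0\le I\le\beta\Gamma_p$, we obtain

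$$
\mathcal W(\mu')\le\mathcal C(\mu')+n\sigma\le\sum_s\hat h_s(\mu(s))+(2n+3)\sigma\le\mathcal W(\mu)+\Gamma_p+\Gamma+\delta .
$$

Taking the supremum over $\mu'$ completes the proof. ∎

## Supplement C: Pattern selection in finite populations

Theorem 3 is of Freidlin–Wentzell type [18], but we prove it directly from flux balance. We first show that the fluxes nearly satisfy detailed balance. We then show that $\log\Pi+\theta N\mathcal F$ is nearly constant.

Throughout, $\theta\le1/2$ and $G=\operatorname{osc}g$. The constants $c,C$ may depend on the graph, $p$, $b$, $\lambda$, and $\epsilon$, but not on $\theta$, $\kappa$, or $N$. Subscripts indicate further dependence.

### a. The cue at a fixed density

For $\mu\in\mathcal P_\epsilon$, Eq. (1b) is

$$
\dot u/\kappa=\log(\mu/\rho)+\theta b(\mu)-(1+\theta/\lambda)u-(1-\theta)\ell_u .
$$

The inequality $\ell_u\ge u-\log2$ gives an eventual upper bound on $u$. Then $\ell_u\le\max u$ gives an eventual lower bound. Thus, however $\mu$ moves in $\mathcal P_\epsilon$, the cue enters and remains in a compact box $B$ independent of $\theta$, $\kappa$, and $N$. Every stationary law is supported on $X_N\times B$.

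The map $u\mapsto\ell_u$ is 1-Lipschitz in the supremum norm. At fixed $\mu$, the flow therefore contracts this norm at rate $\alpha(1+1/\lambda)\ge2\alpha$. It has a unique rest point $u_\theta(\mu)\in B$, which is $C_\theta$-Lipschitz in $\mu$.

At this rest point, in the notation of Supplement A.c,

$$
w=\theta\big[g+d/\lambda-(\ell_u-\ell_U)\big],\qquad d=U(\mu e^{-w})-U(\mu).
$$

We have $\operatorname{osc}(\ell_u-\ell_U)\le\operatorname{osc}d$. Smoothness and scaling of $U$ give $\operatorname{osc}d\le C\operatorname{osc}w$. Hence $\operatorname{osc}(w-\theta g)\le C\theta\operatorname{osc}w$, and for small $\theta$,

$$
\operatorname{osc}(w-\theta g)\le C\theta^2G,\qquad \operatorname{osc}d\le C\theta . \tag{S4}
$$

### b. Approximate detailed balance

Fix a stationary law. Call $x,y\in X_N$ *adjacent* if $y=x+(e_{s'}-e_s)/N$ for neighboring vertices $s,s'$. The flux from $x$ to $y$, divided by $N$, is

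$$
j(x,y)=x(s)\,\mathbb E\big[\mathbf1_{\{\mu=x\}}\pi_u(s'|s)\big]\in[c\,\Pi(x),\,\Pi(x)].
$$

Stationarity gives

$$
\sum_y\big[j(x,y)-j(y,x)\big]=0 . \tag{S5}
$$

Any two configurations are joined by at most $CN\|x-y\|_1$ moves, obtained by routing surplus agents one at a time. It follows from (S5) that $\Pi>0$ and, for a constant $C_1$,

$$
|\log\Pi(x)-\log\Pi(y)|\le C_1\qquad\text{for adjacent }x,y. \tag{S6}
$$

Define $\varphi=\log\Pi+\theta N\mathcal F$ and $z(x,y)=\varphi(x)-\varphi(y)$. Then $|z|\le C$ for adjacent configurations.

**Proposition 3 (Tracking and flux ratios).** *Fix a small $\theta$ and a small $\sigma>0$. For sufficiently large $\kappa$ and then sufficiently large $N$, every $x\in X_N$ satisfies*

$$
\mathbb E\big[\|u-u_\theta(x)\|_\infty\mid\mu=x\big]\le\sigma . \tag{S7}
$$

*Moreover, for every $y$ adjacent to $x$,*

$$
\log\frac{j(x,y)}{j(y,x)}=z(x,y)+\zeta(x,y),\qquad|\zeta(x,y)|\le C\big(\theta^2G(x)+\sigma\big). \tag{S8}
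$$

*Proof.* Run the stationary process on $[0,T]$, and let $J$ count the clock rings. This variable is Poisson with mean $NT$ and independent of the initial state. Contraction between jumps gives

$$
\|u_T-u_\theta(\mu_T)\|_\infty\le Ce^{-2\alpha T}+C_\theta J/N .
$$

If $\mu_T=x$ and $J=i$, then $\mu_0$ lies within $i$ moves of $x$. By (S6),

$$
\mathbb P(\mu_T=x,\ J=i)\le|X_N|\,\Pi(x)\,e^{C_1i}\,\mathbb P(J=i).
$$

For $\tau>0$, choose $T=\tau e^{-C_1-1}/2$. Then

$$
\mathbb P(J>\tau N\mid\mu_T=x)\le|X_N|\,e^{-\tau N}\,\mathbb E\,e^{(C_1+1)J}\le|X_N|\,e^{-\tau N/2}.
$$

Since $|X_N|\le(N+1)^n$ and $B$ is bounded, choosing $\tau$ small, $\alpha=\theta\kappa$ large, and $N$ large proves (S7).

For large $N$, we may thus replace $u$ by $u_\theta(x)$ in both $j(x,y)$ and $j(y,x)$, with relative error $O(\sigma)$. We may also replace $y(s')$ by $x(s')$. For this cue, reversibility gives

$$
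\frac{x(s)\,\pi_u(s'|s)}{x(s')\,\pi_u(s|s')}=e^{w(s)-w(s')}.
$$

Combining (S4) with $N[\mathcal F(x)-\mathcal F(y)]=g(s)-g(s')+O(1/N)$ proves (S8). ∎

### c. Proof of Theorem 3

Let $n_c$ be the number of critical points of $\mathcal F$, and set

$$
\Lambda=\frac{6n_c(1+\operatorname{osc}_{\mathcal P_\epsilon}\mathcal F)}{\delta},\qquad \eta=\frac{\delta\theta N}{6n_c}.
$$

For any level $t\in[\min\varphi,\max\varphi]$, define a probability distribution on $X_N$ by

$$
\tilde\Pi(x)\propto\exp\big[-\theta N\mathcal F(x)-\Lambda|\varphi(x)-t|\big],
$$

with expectation $\tilde{\mathbb E}$. We show that it concentrates both near the level $t$ and near the critical points. All estimates are uniform in $t$.

*Step 1: The increments of $\varphi$ are small.* Let $\Omega'(v)=e^{-v-\Lambda|v-t|}$, so that $\Pi\,\Omega'(\varphi)$ is proportional to $\tilde\Pi$. By (S5),

$$
\sum_{x,y\text{ adjacent}}\big[j(x,y)-j(y,x)\big]\big[\Omega(\varphi(x))-\Omega(\varphi(y))\big]=0 .
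$$

The first factor equals $z+\zeta$ times the logarithmic mean of the two fluxes. This mean is comparable to $\Pi(x)$ by (S6). The second factor equals $z$ times a number within a factor $C_\Lambda$ of $\Omega'(\varphi(x))$. Hence

$$
\sum_{x,y\text{ adjacent}}a(x,y)\,\tilde\Pi(x)\,z(z+\zeta)=0,\qquad C_\Lambda^{-1}\le a\le C_\Lambda .
$$

The Cauchy–Schwarz inequality and (S8) give

$$
\tilde{\mathbb E}\sum_yz(x,y)^2\le C_\Lambda\big(\theta^4\,\tilde{\mathbb E}G^2+\sigma^2\big). \tag{S9}
$$

*Step 2: The gradient of $\mathcal F$ is small.* Let $\psi:[0,1]\to[0,1]$ be Lipschitz, equal to $0$ on $[0,2\epsilon]$ and to $1$ on $[3\epsilon,1]$. For each oriented edge $e=(s,s')$, put

$$
\chi_e(x)=\psi(x(s))\,[g(s)-g(s')]_+,\qquad x^e=x+(e_{s'}-e_s)/N .
$$

These functions $\chi_e$ are Lipschitz on $\mathcal P_\epsilon$. For $N>1/\epsilon$, the move $x\to x^e$ is allowed wherever $\chi_e(x)>0$.

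We claim that $\sum_e\chi_e\ge cG$ on $\mathcal P_\epsilon$. If $\min x\ge c_*$, this follows from connectivity. Otherwise, Proposition 2 gives an edge with $\chi_e\ge1$, and $G$ is bounded.

Since $x\mapsto x^e$ is injective and $\chi_e\ge0$, summation by parts gives

$$
\sum_{x:\chi_e(x)>0}\chi_e(x)\big[\tilde\Pi(x^e)-\tilde\Pi(x)\big]\le C/N .
$$

On the other hand, $v-1\ge\log v$ gives

$$
\tilde\Pi(x^e)-\tilde\Pi(x)\ge\tilde\Pi(x)\big[\theta(g(s)-g(s'))-\Lambda|z(x,x^e)|-C/N\big].
$$

Therefore $\theta\,\tilde{\mathbb E}\chi_e^2\le\Lambda\,\tilde{\mathbb E}[\chi_e|z|]+C/N$. Apply Young's inequality, sum over edges, and use (S9):

$$
\theta^2\,\tilde{\mathbb E}G^2\le C_\Lambda\big(\theta^4\,\tilde{\mathbb E}G^2+\sigma^2+1/N\big).
$$

Fix $\theta$ with $C_\Lambda\theta^2\le1/2$. Then

$$
\tilde{\mathbb E}G^2\le2C_\Lambda\,\theta^{-2}(\sigma^2+1/N). \tag{S10}
$$

*Step 3: Every level occurs near a critical point.* Since $X_N$ is connected and $|z|\le C$, some configuration satisfies $|\varphi-t|\le C$. By the choice of $\Lambda$ and $\eta$,

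$$
\tilde\Pi(|\varphi-t|>\eta)\le|X_N|\,e^{\Lambda C-\theta N}\longrightarrow0 .
$$

Surround each critical point by a ball of radius $c\delta\theta/n_c$. For small $c$, the bound on the number of connecting moves shows that $\varphi$ varies by at most $\eta$ within each ball.

Outside these balls, $G$ has a positive lower bound on $\mathcal P_\epsilon$. Choose $\sigma$ small, then $\kappa$ as in Proposition 3, and then $N$ large. By (S10), the union of the balls has $\tilde\Pi$-probability at least $1/2$. Some ball therefore contains a configuration with $|\varphi-t|\le\eta$.

Since $t$ was arbitrary, $n_c$ intervals of length $3\eta$ cover $[\min\varphi,\max\varphi]$. Thus

$$
\operatorname{osc}\varphi\le\delta\theta N/2 .
$$

At a maximizer of $\Pi$, we have $\varphi\ge\theta N\min\mathcal F-n\log(N+1)$. At a configuration nearest to a minimizer of $\mathcal F$, we have $\varphi\le\theta N\min\mathcal F+C$. Hence $|\varphi-\theta N\min\mathcal F|\le\delta\theta N$ everywhere for large $N$. ∎

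### d. Proof of Corollary 1

Choose offsets with $|\xi_s|\le\beta\delta/8$ that make the drives nondegenerate. Then $\mathcal F=-\beta\mathcal W-\langle\xi,\mu\rangle$. Fix $\epsilon<c_*/3$.

By Proposition 2 and compactness, there is $0<\delta'\le\beta\delta/8$ such that

$$
\mathcal O=\{\mu\in\mathcal P_\epsilon:\mathcal F(\mu)\le\min\mathcal F+2\delta'\}
$$

lies in $\{\min\mu>2\epsilon\}$. On $\mathcal O$ we have $\mathcal W\ge W^*-\delta/2$, and for large $N$ no move is suppressed. Theorem 3, applied with accuracy $\delta'$, gives

$$
\Pi(X_N\setminus\mathcal O)\le|X_N|\,e^{-\delta'\theta N}\longrightarrow0 .
$$

The realized welfare is bounded on $X_N\times B$, uniformly in $N$. On $\mathcal O$ it differs from $\mathcal W(\mu)$ by at most $C\operatorname{osc}(u-U(\mu))$. By (S4) and (S7), the expectation of this difference is at most $C(\theta+\sigma)$. For small $\theta$ and $\sigma$ and large $N$, every stationary law thus has expected welfare at least $W^*-\delta$.

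Finally, the process is Feller and is eventually confined to $X_N\times B$. By the Krylov–Bogolyubov argument, every weak limit point of its time-averaged laws is stationary. The realized welfare is continuous on this state space, so the same bound holds for the lower limit of the time averages from every initial state. ∎
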